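\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\AFDP}{\mathrm{AFDP}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Factor-adjusted multiple testing under two moments:\\ false discovery control and Gaussian power for $\log p=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $p$ means are tested from $n$ observations, latent factors and heavy tails both distort the false discovery proportion (FDP). Fan, Ke, Sun and Zhou (2019) showed that robust factor adjustment approximates the FDP consistently at a fixed threshold. Their data-driven result requires four moments, sub-Gaussian factors, independent errors, $o(\sqrt p)$ signals, sample splitting and $\log p=o(\sqrt n)$. We construct a procedure for which this conclusion holds with uniformly integrable second moments, weakly correlated errors, a positive fraction of signals, no splitting and $\log p=o(n)$. Under the same conditions it controls the FDP at its data-driven threshold, whatever the strength of the signals, and it attains the Gaussian detection boundary with the exact constant. No procedure has both properties if $\log p$ is of order $n$, or if the variances are merely bounded. The main tool is a comparison between the adjusted statistics and a Gaussian oracle that holds at all thresholds at once.
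\end{abstract}

\section{Introduction}

The procedures of Benjamini and Hochberg (1995) and Storey (2002) work well when the $P$-values are accurate and nearly independent. Genomic and financial data often violate both requirements. A few unobserved variables move most of the measurements together, and heavy tails spoil the normal approximation in the region where rejections are made.

A standard treatment of the first problem is to fit a factor model and remove the common component; see Leek and Storey (2008), Friguet et al.\ (2009), Fan et al.\ (2012) and Wang et al.\ (2017). For the second, Liu and Shao (2014) justified weakly dependent $t$-tests for $\log p=o(n^{1/3})$, and bootstrap calibration for $\log p=o(n^{1/2})$. Zhou et al.\ (2018) proved FDP control for Huber statistics with observed sub-Gaussian factors, using a normal approximation that reaches thresholds $o(n^{1/6})$.

The FarmTest procedure of Fan et al.\ (2019) treats latent factors and heavy tails together. Their main result is that, at each fixed threshold $z$, the FDP differs from its normal approximation by $o_\PP(1)$. They prove it for an oracle (their Theorem~1), for known loadings (Theorem~5), and for a data-driven procedure with sample splitting (Appendix~A). The last two results assume $o(\sqrt p)$ signals. The FDP at any fixed $z$ then tends to one, so the threshold used for testing has to diverge, and such thresholds are not covered.

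Later results for latent factors reach data-driven thresholds under other restrictions. Wang et al.\ (2024) use spatial signs under elliptical symmetry. Yang and Du (2023) allow serial dependence, with more than eight moments and $p$ polynomial in $n$. Harada (2026) allows a positive fraction of signals, and proves FDP control for known loadings and scales, Gaussian errors and diverging signal strengths. We know of no result in this model that gives FDP control with Gaussian power under two moments, or throughout the range $\log p=o(n)$.

In this paper we obtain both. We keep the three stages of FarmTest and change the estimators used in them. Table~\ref{tab} compares the conditions. Theorem~\ref{thm:fdp} contains the FDP approximation of Fan et al.\ (2019) under the weaker conditions, together with an upper bound valid at every threshold. Theorem~\ref{thm:control} gives FDP control and power, and Theorem~\ref{thm:lower} shows that the conditions on dimension, tails and identification cannot be dropped.

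\begin{table}[h]
\centering\small
\caption{Conditions for the data-driven procedures.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Fan et al.\ (2019), Appendix A & This paper\\
\midrule
Dimension & $n\log n=o(p)$, $\log p=o(\sqrt n)$ & $p\to\infty$, $\log p=o(n)$\\
Errors & bounded fourth moments & uniformly integrable squares\\
Factors & sub-Gaussian & uniformly integrable squares\\
Dependence among errors & independent & $\|\Sigma_\varepsilon\|=o(p)$\\
Factors and errors & independent & uncorrelated\\
Signals & at most $p^{1/2-c}$, bounded & up to order $p$, of any size\\
Loadings & $K$ known, separated eigenvalues & $K$ unknown, ties allowed\\
Sample splitting & required & not used\\
Threshold & fixed & fixed, diverging or data-driven\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools have precedents. Mean estimators with Gaussian constants were developed by Catoni (2012), Devroye et al.\ (2016), Lee and Valiant (2022), Minsker (2022) and Oliveira et al.\ (2025). We clip observations at levels that depend on their ranks, a device related to the sorted Huber losses of Thompson (2020) and Minsker et al.\ (2024). A deviation bound alone would not suffice here, since it involves the total variance and we need the idiosyncratic one. Truncated pairwise differences were used for covariance estimation by Ke et al.\ (2019). Our factor estimate maximizes the Fourier estimate of the null proportion due to Jin (2008). Fourier methods for an unknown null location appear in Jin and Cai (2007) and in Kotekal and Gao (2024), who allow almost half of the effects to be nonzero.

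Section~\ref{sec:method} defines the procedure, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:disc} discusses extensions and limitations. All proofs are in the appendix.

\medskip\noindent{\sc Notation}.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\psi_\tau(x)=\min(|x|,\tau)\,\mathrm{sgn}(x)$. Let $G(x)=\PP\{|N(0,1)|\ge x\}$, which equals $2\Phi(-x)$ for $x\ge0$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{The testing procedure}\label{sec:method}

\subsection{Problem setup}

We observe
\begin{equation}\label{model}
X_i=\mu+Bf_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,
\end{equation}
where $B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times K}$ is deterministic. The unobserved pairs $(f_i,\varepsilon_i)$ are independent copies of a centered pair $(f,\varepsilon)$ with $\mathrm{cov}(f)=I_K$, $\mathrm{cov}(f,\varepsilon)=0$ and $\mathrm{cov}(\varepsilon)=\Sigma_\varepsilon$. Thus $X_i$ has covariance $\Sigma=BB^\top+\Sigma_\varepsilon$. The integer $K\ge0$ is fixed and unknown, and the rest of the model may vary with $n$. Indices $j,k$ refer to coordinates. Put $\sigma_j^2=\mathrm{var}(\varepsilon_j)$ and $\theta_j=\sqrt n\,\mu_j/\sigma_j$.

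The $j$th null hypothesis is $\mu_j=0$. Let $\mathcal H_0$ be the set of true nulls, $p_0=|\mathcal H_0|$, $p_1=p-p_0$ and $\pi_1=p_1/p$. Given statistics $T_j$, define $R(z)=\#\{j:|T_j|\ge z\}$, $V(z)=\#\{j\in\mathcal H_0:|T_j|\ge z\}$, and
\[
\FDP(z)=\frac{V(z)}{R(z)\vee1},\qquad \AFDP(z)=\frac{p_0G(z)}{R(z)\vee1}.
\]

\subsection{A three-step procedure}

The statistics depend on one tuning parameter $\delta=\delta_n\in(0,1)$. Set
\[
L=\lceil\log p+\log^2n\rceil,\qquad u_m=\delta\sqrt{n/m},\qquad \tau=u_L,\qquad M=\{\log(1/\delta)\}^{1/3}.
\]

\noindent{\sc Step 1} (means and loadings). Let $\tilde\mu_j$ be the median of $X_{1j},\dots,X_{nj}$. List the residuals $X_{ij}-\tilde\mu_j$ as $r_{(1)j},\dots,r_{(n)j}$ in decreasing order of absolute value, breaking ties by index, and put
\[
\hat\mu_j=\tilde\mu_j+\frac1n\bigg\{\sum_{m\le L}\psi_{10u_m}(r_{(m)j})+\sum_{m>L}r_{(m)j}\bigg\}.
\]
For $i\le\lfloor n/2\rfloor$ let $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$. Let $\hat\Sigma$ be the average of the matrices $\psi_{2\tau}(Y_i)\psi_{2\tau}(Y_i)^\top$, with $\psi_{2\tau}$ applied to each coordinate. Let $\hat K$ be the number of its eigenvalues that are at least $\sqrt\delta\,p$. Collect them in the diagonal matrix $\hat\Lambda$ and their orthonormal eigenvectors in $\hat U$, and put
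\[
(\hat b_1,\dots,\hat b_p)^\top=\hat U\hat\Lambda^{1/2},\qquad
\hat\sigma_j^2=(\hat\Sigma_{jj}-\|\hat b_j\|^2)\vee\delta .
\]

\noindent{\sc Step 2} (factor adjustment). With $k_M(t)=M^{-1}(1-|t|/M)_+$, let $\hat w$ maximize
\[
\hat Q(v)=\frac1p\sum_{j=1}^p\int k_M(t)\,e^{t^2\hat\sigma_j^2/2}\cos\{t(\sqrt n\,\hat\mu_j-\hat b_j^\top v)\}\,dt
\]
over $v\in\mathbb R^{\hat K}$ with $\|v\|\le M$. Define
\[
T_j=(\sqrt n\,\hat\mu_j-\hat b_j^\top\hat w)/\hat\sigma_j .
\]
Terms containing $\hat b_j$ are zero if $\hat K=0$.

\medskip\noindent{\sc Step 3} (threshold). For a fixed level $\alpha\in(0,1)$ and a margin $\kappa\in[0,1)$, compute
\[
\hat z=\inf\big\{z\ge0:\ pG((1-\kappa)z)\le\alpha\,(R(z)\vee1)\big\},
\]
and reject the hypotheses in $\hat{\mathcal R}=\{j:|T_j|\ge\hat z\}$. The default margin is $\kappa=1/M$. The choice $\kappa=0$ gives the Benjamini--Hochberg rule.

\medskip
The level $u_m$ is the truncation suited to an event of probability about $e^{-m}$. Using all these levels in one estimator makes it accurate both in the center of the distribution and in the far tail. The function $\hat Q(v)$ estimates the fraction of means that vanish after adjustment by $v$, so Step~2 looks for the sparsest explanation of the data.

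\section{Theoretical properties}\label{sec:theory}

We first introduce the oracle, then bound the estimation errors, and finally turn to the FDP.

\subsection{A Gaussian oracle}

Fix constants $0<c_0\le1\le C_0$.

\begin{assumption}\label{A1}
(i) $p\to\infty$ and $\log p=o(n)$. (ii) $\|b_j\|\le C_0$ and $c_0\le\sigma_j\le C_0$ for all $j$. (iii) The variables $\|f\|^2$ and $\varepsilon_j^2$ are uniformly integrable over $j$ and $n$. (iv) $\|\Sigma_\varepsilon\|=o(p)$.
\end{assumption}

\begin{assumption}[Identification]\label{A2}
Let $\mathcal W=\{j:0<\sqrt n\,|\mu_j|\le\log n\}$. We have $p_0\ge c_0p$ and, for every unit vector $a\in\mathbb R^K$,
\begin{equation}\label{majority}
\#\{j\in\mathcal H_0:|b_j^\top a|\ge c_0\}\ge|\mathcal W|+c_0p .
\end{equation}
\end{assumption}

Condition \eqref{majority} is a majority rule of the kind used for identification by Wang et al.\ (2017), except that only weak signals count against the nulls. If $K=1$ and $b_j\equiv1$, any signal fraction bounded below $1/2$ is allowed. If moreover $\mathcal W$ is empty, any fraction bounded below $1$ is allowed.

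\begin{remark}
The conditions in Appendix~A of Fan et al.\ (2019) imply both assumptions. For Assumption~\ref{A2}, note that bounded loadings and $\lambda_{\min}(B^\top B)\ge c_lp$ give
$c_lp\le c^2p+C_0^2\,\#\{j:|b_j^\top a|\ge c\}$. Hence \eqref{majority} holds with a small $c_0$ whenever $\pi_1$ is below a small constant.
\end{remark}

Let $H_j=|\varepsilon_j|+C_0\|f\|$. We call $\delta$ \emph{admissible} if $\delta\to0$ and, for large $n$,
\begin{equation}\label{adm}
\max_j\E\{H_j^2I(H_j>\tau)\}\le\delta^2,\qquad \|\Sigma_\varepsilon\|\le\delta^2p .
\end{equation}

\begin{remark}\label{rem:tuning}
An admissible $\delta$ always exists under Assumption~\ref{A1}. Indeed, $\rho^2(x)=\sup_{n,j}\E\{H_j^2I(H_j>x)\}$ tends to zero, and any null sequence that dominates $(L/n)^{1/4}$, $\rho((n/L)^{1/4})$ and $(\|\Sigma_\varepsilon\|/p)^{1/2}$ will do. If the $q$th moments of $H_j$ are bounded for some $q>2$, Markov's inequality shows that
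\begin{equation}\label{deltaq}
\delta=C\max\big\{(L/n)^{(q-2)/(2q)},\ (\|\Sigma_\varepsilon\|/p)^{1/2}\big\}
\end{equation}
is admissible for large $C$. If also $\|\Sigma_\varepsilon\|=O(p^{1-\epsilon})$ for some $\epsilon>0$, then so is $\delta=1/\log\min(p,n/L)$, which involves no unknown quantity.
\end{remark}

\emph{Propositions~\ref{prop:mean}--\ref{prop:factor} and Theorems~\ref{thm:compare}--\ref{thm:control} are stated under Assumptions~\ref{A1} and~\ref{A2}, with $\delta$ admissible.} Bars denote averages over $i$. For the analysis only, we add independent uniform variables $U_1,\dots,U_p$ to the probability space.

\begin{proposition}\label{prop:mean}
There are a random vector $w\in\mathbb R^K$ and standard normal variables $Z_j$, each a function of $(\varepsilon_{1j},\dots,\varepsilon_{nj},U_j)$, such that
\begin{equation}\label{L2}
\E\|w-\sqrt n\bar f\|^2\le\delta^2,\qquad \max_j\E(Z_j-\sqrt n\,\bar\varepsilon_j/\sigma_j)^2\le C\delta^2 ,
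\end{equation}
and the following holds. Define $\Delta_j$ by
\begin{equation}\label{expansion}
\sqrt n\,\hat\mu_j=\sqrt n\,\mu_j+b_j^\top w+\sigma_j(Z_j+\Delta_j).
\end{equation}
Then, for a constant $C_1$ and an event $\mathcal E$ with $\PP(\mathcal E)\ge1-C/p$,
\begin{equation}\label{psi2}
\max_j\E\big[I(\mathcal E)\exp\{\Delta_j^2/(C_1\delta)^2\}\big]\le C .
\end{equation}
\end{proposition}

The oracle statistics are $T_j^\circ=\theta_j+Z_j$. Joint normality is neither claimed nor needed. If the coordinates of $\varepsilon$ are independent, so are the $Z_j$, and the oracle observes exactly the Gaussian sequence model.

\subsection{Estimating loadings and variances}

\begin{proposition}\label{prop:load}
W.h.p., $\hat K=K$ and there is an orthogonal matrix $O$ such that
\[
\max_j\|\hat b_j-Ob_j\|\le C\delta,\qquad \max_j|\hat\sigma_j-\sigma_j|\le C\delta .
\]
\end{proposition}

\subsection{Estimating the common component}

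Define
\[
\eta=\sqrt{\pi_1}/M+\sqrt\delta\exp(M^{5/2}).
\]
Since $\delta=e^{-M^3}$, the second term is $\delta^{1/2-o(1)}$, and $\eta\le2/M$ for large $n$.

\begin{proposition}\label{prop:factor}
W.h.p., $\max_j|\hat b_j^\top\hat w-b_j^\top w|\le C\eta$.
\end{proposition}

The common component is thus estimated consistently even when a positive fraction of the means are of order $n^{-1/2}$ and aligned with the loadings.

\subsection{FDP approximation}

The three propositions give the following comparison with the oracle.

\begin{theorem}\label{thm:compare}
Let $h(z)=C_*(\eta+\delta z)$ for a large enough constant $C_*$. W.h.p., simultaneously for all $z\ge0$, there is a set $\mathcal B_z$ of at most $\delta pe^{-z^2}$ indices such that
\[
|T_j^\circ|\ge z+h(z)\ \Longrightarrow\ |T_j|\ge z\ \Longrightarrow\ |T_j^\circ|\ge z-h(z)
\qquad\text{for all }j\notin\mathcal B_z .
\]
\end{theorem}

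At every threshold, the exceptional set is negligible relative to $pG(z)$. This leads to our main result.

\begin{theorem}\label{thm:fdp}
\textup{(a)} Uniformly over $0\le z\le M^{2/3}$, and in particular at every fixed $z$,
\begin{gather}
V(z)=\{1+o_\PP(1)\}\,p_0G(z),\qquad |\FDP(z)-\AFDP(z)|=o_\PP(1),\label{ratio}\\
\frac{R(z)}p=\frac1p\sum_{j=1}^p\{\Phi(\theta_j-z)+\Phi(-\theta_j-z)\}+o_\PP(1).\label{Rlaw}
\end{gather}
\textup{(b)} Over the whole half-line,
\[
\sup_{z\ge0}\frac{V(z)}{p_0G((1-1/M)z)}\le1+o_\PP(1).
\]
\textup{(c)} Suppose that the coordinates of $\varepsilon$ are independent, and let $z_n\ge0$ be deterministic. If $pG((1+1/M)z_n)\to\infty$, then $V(z)\ge\{1-o_\PP(1)\}p_0G((1+1/M)z)$ uniformly on $[0,z_n]$. If
\begin{equation}\label{exact}
pG(z_n)\to\infty\quad\text{and}\quad(\pi_1+\delta^{1-\epsilon})z_n^2=O(1)\ \text{ for some }\epsilon>0,
\end{equation}
then \eqref{ratio} holds uniformly on $[0,z_n]$.
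\end{theorem}

\subsection{FDP control and power}

\begin{theorem}\label{thm:control}
In \textup{(a)--(c)} let $\kappa=1/M$.

\textup{(a)} $\FDP(\hat z)\le\alpha p_0/p+o_\PP(1)$, and hence $\limsup\E\,\FDP(\hat z)\le\alpha$. If $\hat z=O_\PP(1)$, then $\FDP(\hat z)=\alpha p_0/p+o_\PP(1)$.

\textup{(b)} Let $\mathcal R^\circ$ be the rejection set of the level-$\alpha$ Benjamini--Hochberg rule for the $P$-values $G((1-M^{-1/2})|T_j^\circ|)$. W.h.p., $|\mathcal R^\circ\setminus\hat{\mathcal R}|\le C\delta|\mathcal R^\circ|$.

\textup{(c)} Suppose that $1\le p_1=o(p)$ and $\min_{j\notin\mathcal H_0}|\theta_j|\ge(1+\epsilon)\sqrt{2\log(p/p_1)}$ for a fixed $\epsilon>0$. Then $|\hat{\mathcal R}\setminus\mathcal H_0|/p_1\to1$ in probability.

\textup{(d)} Let $\kappa=0$ and let the coordinates of $\varepsilon$ be independent. Suppose that some $z_n$ satisfies \eqref{exact} and $\#\{j:|\theta_j|\ge z_n\}\ge3pG(z_n)/\alpha$. Then $\FDP(\hat z)=\alpha p_0/p+o_\PP(1)$.
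\end{theorem}

Part (a) needs no lower bound on the number or size of the signals. The boundary in (c) cannot be lowered even for independent Gaussian data with known variances (Arias-Castro and Chen, 2017, for $p_1=p^{1-\beta}$). It is expressed through the idiosyncratic variances, so to first order neither the factors nor the tails reduce power.

\begin{remark}\label{rem:range}
The first condition in \eqref{exact} implies $z_n^2=O(\log p)$. With independent errors, $q>2$ moments and the choice \eqref{deltaq}, the requirement $\delta^{1-\epsilon}z_n^2=O(1)$ therefore holds whenever $\log p=O(n^\gamma)$ with $0<\gamma<(q-2)/(3q-2)$.
\end{remark}

\subsection{Necessity of the conditions}

In this subsection $R$ and $\FDP$ refer to an arbitrary, possibly randomized, sequence of procedures.

\begin{theorem}\label{thm:lower}
Let $p\to\infty$ and fix $A>0$.

\textup{(a)} For every sequence of procedures there are models with $K=0$, independent errors, $1\le\sigma_j^2\le1+4A^2$, $\sqrt p/2\le p_1\le2\sqrt p$ and $\theta_j=A\sqrt{\log p}$ for $j\notin\mathcal H_0$, in which
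\[
\PP(R\ge1,\ \FDP\le\beta)\to0\qquad\text{for every }\beta<1 .
\]
If $\liminf n^{-1}\log p>0$, the errors in these models are uniformly sub-Gaussian.

\textup{(b)} Let $p$ be even, $K=1$, $b_j\equiv1$, and let $f,\varepsilon_1,\dots,\varepsilon_p$ be independent standard normal variables. Consider the two models $\theta_j=A\,I(j\le p/2)$ and $\theta_j=-A\,I(j>p/2)$. If $\PP(\FDP\ge1/2)\to0$ in both, then $\PP(R\ge1)\to0$ in both.
\end{theorem}

For $A>1$ the signals in (a) lie above the Gaussian boundary, so conclusions (a) and (c) of Theorem~\ref{thm:control} cannot hold together. When $\log p\ge cn$, these models meet all our assumptions except $\log p=o(n)$. When $\log p=o(n)$, they meet all except uniform integrability. The models in (b) satisfy \eqref{majority} with the term $c_0p$ deleted, so that term cannot be removed.

\section{Discussion and extensions}\label{sec:disc}

Theorem~\ref{thm:fdp}(b) holds at all thresholds, so it applies to other rejection rules. For example, fix $\lambda\in(0,1)$ and let $\hat p_0=\#\{j:G(|T_j|)>\lambda\}/(1-\lambda)$ be Storey's estimate. Theorem~\ref{thm:fdp}(a) gives $\hat p_0\ge\{1-o_\PP(1)\}p_0$. Replacing $p$ by $\hat p_0$ in Step~3, with $\kappa=1/M$, thus keeps the FDP below $\alpha+o_\PP(1)$. Weak factors need no separate treatment, as they can be absorbed into $\varepsilon$ while Assumption~\ref{A1} holds.

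The results have several limitations. They concern the modified estimators and say nothing new about the original Huber statistics. At large thresholds the default rule is conservative. Convergence of the FDP to $\alpha p_0/p$ is proved only in the cases listed in Theorem~\ref{thm:control}, and we do not claim that the range in Remark~\ref{rem:range} is optimal. Under uniform integrability alone, the choice of $\delta$ uses a bound on $\rho$. Finally, the margin $1/M$ vanishes slowly, and we have not studied finite-sample performance.

\appendix
\section*{Appendix}

\section{Proofs of main results}

Throughout, $n$ is large. The propositions are proved in Appendix~\ref{app:B}, without using the theorems.

\subsection{Preliminaries}

By \eqref{adm}, $c_0^2\le\E H_j^2\le\tau^2+\delta^2$. Together with Assumption~\ref{A1}(i), this gives
\begin{equation}\label{basic}
\tau\ge c_0/2,\qquad \delta\ge n^{-1/2},\qquad M\le(\log n)^{1/3},\qquad L\le n/2 .
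\end{equation}
We use the following standard properties of the normal tail. For $x,y\ge0$,
\begin{equation}\label{tail}
G(x)\asymp(1+x)^{-1}e^{-x^2/2},\qquad G(x+y)\le e^{-xy}G(x).
\end{equation}
Also $G(x\pm y)/G(x)\to1$ uniformly as $(1+x)y\to0$.

\begin{lemma}\label{lem:cf}
For deterministic $a_j\in\mathbb C$ and $t_j\in\mathbb R$ with $|a_j|\le1$ and $|t_j|\le t$,
\[
\E\bigg|\frac1p\sum_{j=1}^pa_j\big(e^{\ii t_jZ_j}-e^{-t_j^2/2}\big)\bigg|\le C(t+t^2)\sqrt\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{L2}, replacing $Z_j$ by $S_j=\sqrt n\,\bar\varepsilon_j/\sigma_j$ costs at most $Ct\delta$. Let $W=s\varepsilon_j/\sigma_j+s'\varepsilon_k/\sigma_k$ with $|s|,|s'|\le t$, and let $v=\E W^2\le4t^2$. Taylor's formula and the inequality $|x^n-y^n|\le n|x-y|$ on the unit disc give
\[
\big|\E e^{\ii(sS_j+s'S_k)}-e^{-v/2}\big|\le\E\min\Big(W^2,\frac{|W|^3}{\sqrt n}\Big)+\frac{v^2}{8n}
\le C\Big(t^2\delta^2+\frac{t^3\tau}{\sqrt n}+\frac{t^4}n\Big)\le C(t^2+t^4)\delta .
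\]
In the second step we used $|W|\le Ct\max(|\varepsilon_j|,|\varepsilon_k|)$ and split according to whether this maximum exceeds $\tau$.

Write $A_j=e^{\ii t_jS_j}-e^{-t_j^2/2}$ and $r_{jk}=\mathrm{corr}(\varepsilon_j,\varepsilon_k)$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the last display implies
\[
|\E A_j\overline{A_k}|\le t^2|r_{jk}|+C(t^2+t^4)\delta\qquad\text{for all }j,k.
\]
The matrix $(r_{jk})$ has trace $p$ and spectral norm at most $C\delta^2p$. Hence $\sum r_{jk}^2\le C\delta^2p^2$ and $\sum|r_{jk}|\le C\delta p^2$. It follows that $\E|p^{-1}\sum a_jA_j|^2\le C(t^2+t^4)\delta$.
\end{proof}

\begin{lemma}\label{lem:lln}
For any deterministic index set $J$ with $|J|\ge c_0p$,
\[
\E\sup_x\bigg|\frac1{|J|}\sum_{j\in J}\{I(T_j^\circ\le x)-\Phi(x-\theta_j)\}\bigg|\le C\delta^{1/6}.
\]
\end{lemma}

\begin{proof}
We use Esseen's smoothing inequality (Feller, 1971, Section XVI.3). If two laws have characteristic functions $\chi_1,\chi_2$ and one has density at most $1$, their Kolmogorov distance is at most $C\int_{-T}^T|\chi_1(t)-\chi_2(t)|\,|t|^{-1}dt+C/T$ for every $T>0$. Apply it to each realization, and use Lemma~\ref{lem:cf} with $a_j=e^{\ii t\theta_j}I(j\in J)$. For $T\ge1$ the expectation is at most $C(T^2\sqrt\delta+1/T)$. Take $T=\delta^{-1/6}$.
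\end{proof}

\subsection{Proof of Theorem \ref{thm:compare}}

By \eqref{psi2} and Markov's inequality, $\sum_j\exp\{\Delta_j^2/(C_1\delta)^2\}\le p/\delta$ w.h.p. On this event the sets $\mathcal B_z=\{j:|\Delta_j|>C_1(\sqrt\delta+\delta z)\}$ satisfy
\[
|\mathcal B_z|\le p\,\delta^{-1}e^{-1/\delta-z^2}\le\delta pe^{-z^2}\qquad\text{for all }z\ge0 .
\]
By \eqref{expansion} and Propositions~\ref{prop:load} and~\ref{prop:factor}, w.h.p.\ for all $j$,
\[
\big|(\hat\sigma_j/\sigma_j)T_j-T_j^\circ\big|\le|\Delta_j|+C\eta,\qquad|\hat\sigma_j/\sigma_j-1|\le C\delta .
\]
Both implications follow, since $\sqrt\delta\le\eta$. \qed

\subsection{Proof of Theorem \ref{thm:fdp}}

Let $V^\circ(x)=\#\{j\in\mathcal H_0:|Z_j|\ge x\}$. Theorem~\ref{thm:compare} gives, w.h.p.\ for all $z\ge0$,
\begin{equation}\label{sandwich}
V^\circ(z+h(z))-\delta pe^{-z^2}\le V(z)\le V^\circ(z-h(z))+\delta pe^{-z^2}.
\end{equation}
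By \eqref{tail}, $\delta pe^{-z^2}\le C\delta p_0G((1+1/M)z)$. This term is therefore negligible in all three parts.

(a) For $z\le M^{2/3}$ we have $(1+z)h(z)\le CM^{-1/3}$, so $G(z\pm h(z))/G(z)\to1$ uniformly. Lemma~\ref{lem:lln} gives
\[
\sup_x|V^\circ(x)/p_0-G(x)|=O_\PP(e^{-M^3/6})=o_\PP\{G(M^{2/3})\}.
\]
This proves the first statement in \eqref{ratio}. The second follows because $\AFDP(z)=\{1+o_\PP(1)\}\FDP(z)$ and $\FDP(z)\le1$. For \eqref{Rlaw}, use the analogue of \eqref{sandwich} for $R$, Lemma~\ref{lem:lln} with $J=\{1,\dots,p\}$, and the Lipschitz continuity of $\Phi$.

(b) Part (a) covers $z\le M^{2/3}$. For larger $z$, write $\kappa=1/M$ and note that $h(z)\le\kappa z/4$. Since $\E\exp\{(1-\kappa/2)Z_j^2/2\}=\sqrt{2M}$, w.h.p.\ $\sum_j\exp\{(1-\kappa/2)Z_j^2/2\}\le Mp$. As $(1-\kappa/2)(1-\kappa/4)^2\ge1-\kappa$, on this event
\[
V^\circ(z-h(z))\le Mp\,e^{-(1-\kappa)z^2/2}\qquad\text{for all }z\ge M^{2/3}.
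\]
By \eqref{tail}, uniformly over these $z$,
\[
\frac{V^\circ(z-h(z))}{p_0G((1-\kappa)z)}\le CMz\,e^{-z^2/(4M)}\le CM^{5/3}e^{-M^{1/3}/4}\to0 .
\]

(c) The $Z_j$ are now independent, so $V^\circ(x)/\{p_0G(x)\}$ is a martingale in $x$ with mean one. Doob's inequality yields
\[
\E\sup_{x\le x_n}\Big|\frac{V^\circ(x)}{p_0G(x)}-1\Big|^2\le\frac4{p_0G(x_n)} .
\]
For the first claim take $x_n=(1+1/M)z_n$. Use (a) when $z\le M^{2/3}$, and \eqref{sandwich} with $h(z)\le z/M$ otherwise. For the second claim, \eqref{exact} and the definition of $\eta$ imply $(1+z_n)h(z_n)\to0$. Take $x_n=z_n+h(z_n)$ and conclude from \eqref{sandwich} as in (a). \qed

\subsection{Proof of Theorem \ref{thm:control}}

Since $G$ is continuous and $R$ is nonincreasing, the inequality in Step~3 holds at $\hat z$. It fails at $0$ and at every $z<\hat z$. Letting $z\uparrow\hat z$ shows that it is an equality at $\hat z$. Thus
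\begin{equation}\label{identity}
\FDP(\hat z)=\frac{\alpha p_0}p\cdot\frac{V(\hat z)}{p_0G((1-\kappa)\hat z)} .
\end{equation}

(a) Combine \eqref{identity} with Theorem~\ref{thm:fdp}(b), or with Theorem~\ref{thm:fdp}(a) when $\hat z=O_\PP(1)$.

(b) Work on the event of Theorem~\ref{thm:compare}, and assume that $\mathcal R^\circ$ is not empty. Let $x$ be the minimum of $(1-\sqrt\kappa)|T_j^\circ|$ over $\mathcal R^\circ$. Then $pG(x)\le\alpha|\mathcal R^\circ|$, so $x\ge G^{-1}(\alpha)>0$. Put $z=(1+\sqrt\kappa/2)x$. As $h(z)\le C\kappa x$, every $j\in\mathcal R^\circ$ satisfies $|T_j^\circ|\ge(1+\sqrt\kappa)x\ge z+h(z)$. Hence $|T_j|\ge z$ on $\mathcal R^\circ\setminus\mathcal B_z$, and $|\mathcal B_z|\le C\delta pG(x)\le C\delta|\mathcal R^\circ|$. Moreover $(1-\kappa)z\ge(1+\sqrt\kappa/3)x$. By \eqref{tail} and $\delta=o(\sqrt\kappa)$,
\[
pG((1-\kappa)z)\le e^{-c\sqrt\kappa}\alpha|\mathcal R^\circ|\le\alpha(1-C\delta)|\mathcal R^\circ|\le\alpha R(z).
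\]
So $\hat z\le z$ and $\mathcal R^\circ\setminus\hat{\mathcal R}\subset\mathcal B_z$.

(c) Let $\ell=\sqrt{2\log(p/p_1)}\to\infty$ and $z=(1+\epsilon/2)\ell$. For $j\notin\mathcal H_0$ we have $\PP\{|T_j^\circ|<z+h(z)\}\le G(\epsilon\ell/4)\to0$, while $\delta pe^{-z^2}\le\delta p_1$. By Markov's inequality and Theorem~\ref{thm:compare}, all but $o_\PP(p_1)$ of the signals have $|T_j|\ge z$. Since $pG((1-\kappa)z)\le pG(\ell)=o(p_1)$, we get $\hat z\le z$ w.h.p.

(d) For indices with $|\theta_j|\ge z_n$, the events $\{|T_j^\circ|\ge z_n+h(z_n)\}$ are independent and have probability at least $1/2-o(1)$. Chebyshev's inequality and Theorem~\ref{thm:compare} give $R(z_n)\ge\{3/2-o_\PP(1)\}pG(z_n)/\alpha$. Hence $\hat z\le z_n$ w.h.p. Now apply \eqref{identity} and Theorem~\ref{thm:fdp}(c). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(a) We offset a shift of the mean by a rare component, in the manner of Bahadur and Savage (1956). Put $a=A\sqrt{\log p/n}$ and $\varrho=p^{-1/(4n)}$, so that $\varrho/(1-\varrho)\le4n/\log p$. Let $W=a$ with probability $\varrho$, and $W=-a\varrho/(1-\varrho)$ otherwise. Then
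\[
\E W=0,\qquad\E W^2=\frac{a^2\varrho}{1-\varrho}\le4A^2,\qquad\E e^{W^2/(4A^2)}\le1+e^{4n/\log p}.
\]
Let null coordinates have the law of $W$ plus an independent $N(0,1)$ variable, and let the others have law $N(a,1)$. The claims on variances and tails follow from the display.

Make each coordinate a signal independently with probability $p^{-1/2}$. The likelihood ratio of signal to null for one column of data is at most $\varrho^{-n}=p^{1/4}$. Given all the data, each coordinate is therefore a signal with probability at most $2p^{-1/4}$. It follows that $(1-\FDP)I(R\ge1)$, the fraction of correct rejections, has expectation at most $2p^{-1/4}$. The prior probability that $\sqrt p/2\le p_1\le2\sqrt p$ exceeds $1/2$. Hence the expectation is at most $4p^{-1/4}$ under some fixed configuration in this range. Markov's inequality completes the proof.

(b) The first model is obtained from the second by shifting each $f_i$ by $A/\sqrt n$. The likelihood ratio of this shift has second moment $e^{A^2}$. By the Cauchy--Schwarz inequality, $\PP_1(\mathcal A)\le e^{A^2/2}\PP_2(\mathcal A)^{1/2}$ for every event $\mathcal A$ determined by the rejection set. The two null sets are complementary, so the corresponding proportions satisfy $\FDP_1+\FDP_2=1$ when $R\ge1$. Thus
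\[
\PP_1(R\ge1)\le\PP_1(\FDP_1\ge1/2)+e^{A^2/2}\,\PP_2(\FDP_2\ge1/2)^{1/2}\to0 .
\]
The second model is treated symmetrically. \qed

\section{Additional proofs}\label{app:B}

\subsection{Proof of Proposition \ref{prop:mean}}

We use the following consequence of the strong approximation theorem of Sakhanenko (1984). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\lambda\E(|\xi_i|^3e^{\lambda|\xi_i|})\le\E\xi_i^2$ for some $\lambda>0$, and let $v^2=\sum\E\xi_i^2$. Then they can be coupled with a standard normal $Z$ so that
\begin{equation}\label{sakh}
\E\exp\Big(c\lambda\Big|\sum_i\xi_i-vZ\Big|\Big)\le1+\lambda v ,
\end{equation}
where $c>0$ is absolute. By sampling from its conditional law, $Z$ can be realized as a function of the $\xi_i$ and an independent uniform variable.

Let $\tilde f_i$ be $f_iI(\|f_i\|\le\tau)$ minus its mean, and set $w=n^{-1/2}\sum_i\tilde f_i$. The first bound in \eqref{L2} follows from \eqref{adm}. Now fix $j$ and omit it from the notation. Thus $\varepsilon_i$ is scalar, $\xi_i=b^\top f_i+\varepsilon_i$, and $|\xi_i|\le H_i=|\varepsilon_i|+C_0\|f_i\|$. Let $\tilde\varepsilon_i$ be $\varepsilon_iI(|\varepsilon_i|\le\tau)$ minus its mean. Fix an integer $t\in[1,L]$.

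\emph{Step 1: reduction to one truncation level.} Let $H_{(1)}\ge\dots\ge H_{(n)}$ be the ordered $H_i$. For $m\le L$, \eqref{adm} gives $\PP(H_i>5u_m)\le m/(25n)$. Therefore
\[
\PP(H_{(m)}>5u_m)\le\binom nm\Big(\frac m{25n}\Big)^m\le(e/25)^m\le e^{-2m}.
\]
So, with probability at least $1-2e^{-2t}$, we have $H_{(m)}\le5u_m$ for all $t\le m\le L$. Work on this event. Fewer than $L\le n/2$ of the $|\xi_i|$ exceed $5\tau$, which gives $|\tilde\mu-\mu|\le5\tau$. Hence $|r_{(m)}|\le H_{(m)}+5\tau\le10u_m$ for $t\le m\le L$, and only residuals of rank less than $t$ can be clipped.

Write $n(\hat\mu-\mu)=\sum_i\xi_i'$, where $\xi_i'$ is $\tilde\mu-\mu$ plus the $i$th residual after clipping. We compare $\xi_i'$ with $\xi_iI(H_i\le5u_t)$. If the residual has rank $m<t$, they differ by at most $20u_m$. Otherwise $\xi_i'=\xi_i$ and $|\xi_i|\le|r_{(t)}|+5\tau\le15u_t$. In that case they differ only if $H_i>5u_t$, which occurs for fewer than $t$ indices. Consequently
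\begin{equation}\label{s1}
\Big|\sqrt n(\hat\mu-\mu)-\frac1{\sqrt n}\sum_i\xi_iI(H_i\le5u_t)\Big|\le\frac{20\sum_{m<t}u_m+15tu_t}{\sqrt n}\le55\,\delta\sqrt t .
\end{equation}

\emph{Step 2: separating the factor from the error.} Let
\[
D_i=\xi_iI(H_i\le5u_t)-\varepsilon_iI(|\varepsilon_i|\le\tau)-b^\top f_iI(\|f_i\|\le\tau).
\]
Then $|D_i|\le Cu_t$ and $|D_i|\le2H_iI(H_i>\tau)$, so $\E D_i^2\le4\delta^2$. By Bernstein's inequality, with probability at least $1-2e^{-2t}$,
\[
\Big|\frac1{\sqrt n}\sum_i(D_i-\E D_i)\Big|\le C\Big(\delta\sqrt t+\frac{tu_t}{\sqrt n}\Big)\le C\delta\sqrt t .
\]
As $\E\xi_i=0$, we also have $\sqrt n\,|\E\xi_iI(H_i\le5u_t)|\le\sqrt n\,\delta^2/(5u_t)\le\delta\sqrt t$. On the same event, therefore,
\begin{equation}\label{s2}
\Big|\frac1{\sqrt n}\sum_i\xi_iI(H_i\le5u_t)-b^\top w-\frac1{\sqrt n}\sum_i\tilde\varepsilon_i\Big|\le C\delta\sqrt t .
\end{equation}

\emph{Step 3: coupling.} Let $s^2=\E\tilde\varepsilon_i^2$. Since $\E(\varepsilon_i-\tilde\varepsilon_i)^2\le\delta^2$, we have $|s-\sigma|\le\delta$. As $|\tilde\varepsilon_i|\le2\tau$, \eqref{sakh} applies to the $\tilde\varepsilon_i$ with $\lambda=1/(4\tau)$, and its right side is at most $C\sqrt n$ by \eqref{basic}. Using $\tau/\sqrt n=\delta/\sqrt L$ and $\log n\le\sqrt L$, we obtain
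\begin{equation}\label{s3}
\PP\Big\{\Big|\frac1{\sqrt n}\sum_i\tilde\varepsilon_i-sZ\Big|>C\delta\Big(1+\frac x{\sqrt L}\Big)\Big\}\le e^{-2x},\qquad x\ge0 .
\end{equation}
The three differences $\sqrt n\,\bar\varepsilon-n^{-1/2}\sum\tilde\varepsilon_i$, $\,n^{-1/2}\sum\tilde\varepsilon_i-sZ$ and $(s-\sigma)Z$ thus have $L^2$ norms at most $C\delta$. This proves the second bound in \eqref{L2}.

Now combine \eqref{s1}, \eqref{s2}, \eqref{s3} with $x=t$, and $\PP(|Z|>2\sqrt t)\le2e^{-2t}$. For a suitable $C_1$ this gives
\[
\PP(|\Delta_j|>C_1\delta\sqrt t)\le7e^{-2t},\qquad1\le t\le L .
\]
Noninteger $t$ are covered by rounding up and enlarging $C_1$. The event $\mathcal E=\{\max_j|\Delta_j|\le C_1\delta\sqrt L\}$ has probability at least $1-7pe^{-2L}\ge1-7/p$. After intersection with $\mathcal E$, the tail bound holds for every $t\ge1$. Integrating it proves \eqref{psi2}. \qed

\subsection{Proof of Proposition \ref{prop:load}}

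The $Y_i$ are independent and centered, with covariance $\Sigma$. With $H_{ij}=|\varepsilon_{ij}|+C_0\|f_i\|$,
\[
|Y_{1j}-\psi_{2\tau}(Y_{1j})|\le(H_{1j}-\tau)_++(H_{2j}-\tau)_+ ,
\]
and the right side has $L^2$ norm at most $2\delta$. The Cauchy--Schwarz inequality gives $\|\E\hat\Sigma-\Sigma\|_{\max}\le C\delta$. Each product $\psi_{2\tau}(Y_{ij})\psi_{2\tau}(Y_{ik})$ is bounded by $4\tau^2$ and has variance at most $C\tau^2$. By Bernstein's inequality, with probability at least $1-2p^2e^{-3L}$,
\[
\|\hat\Sigma-\E\hat\Sigma\|_{\max}\le C(\tau\sqrt{L/n}+\tau^2L/n)\le C\delta .
\]
Work on this event and let $N=\hat\Sigma-BB^\top$, with columns $N_j$. The $j$th column of $\Sigma_\varepsilon$ has squared norm at most $\|\Sigma_\varepsilon\|\sigma_j^2\le C\delta^2p$. Hence
\[
\|N\|\le C\delta p,\qquad\max_j\|N_j\|\le C\delta\sqrt p .
\]
If $K=0$, the proposition follows at once. Otherwise \eqref{majority} implies $\lambda_{\min}(B^\top B)\ge c_0^3p$. Weyl's inequality then gives $\hat K=K$ and $\|\hat\Lambda^{-1}\|\le C/p$.

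Let $\Gamma=\hat\Lambda^{-1/2}\hat U^\top B$, a $K\times K$ matrix. Then
\[
\|\Gamma\Gamma^\top-I_K\|=\|\hat\Lambda^{-1/2}\hat U^\top N\hat U\hat\Lambda^{-1/2}\|\le C\delta .
\]
The orthogonal factor $O$ in the polar decomposition of $\Gamma$ thus satisfies $\|\Gamma-O\|\le C\delta$. Since $\hat\Lambda^{1/2}\hat U^\top=\hat\Lambda^{-1/2}\hat U^\top\hat\Sigma$, we have $\hat b_j=\Gamma b_j+\hat\Lambda^{-1/2}\hat U^\top N_j$. This proves the first bound. The second follows from $\Sigma_{jj}=\|b_j\|^2+\sigma_j^2$ and $\sigma_j\ge c_0$. \qed

\subsection{Proof of Proposition \ref{prop:factor}}

We may assume $K\ge1$. Work on the intersection of $\mathcal E$, the event of Proposition~\ref{prop:load}, and $\{\|w\|\le M\}$. The last event holds w.h.p.\ by \eqref{L2}. The convex set $\mathcal D=\{d:\|w+d\|\le M\}$ contains $0$ and lies in the ball of radius $2M$. Put $\tilde Q(d)=\hat Q(O(w+d))$, which is maximized over $\mathcal D$ at $\hat d=O^\top\hat w-w$. We compare $\tilde Q$ with
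\[
Q(d)=\frac1p\sum_j\int k_M(t)\cos\{t(\sqrt n\,\mu_j-b_j^\top d)\}\,dt=\frac1p\sum_j\varphi\big(M(\sqrt n\,\mu_j-b_j^\top d)\big),
\]
where $\varphi(x)=\sin^2(x/2)/(x/2)^2$. From $1/\sin^2y\ge1/y^2+1/3$ we get
\begin{equation}\label{fejer}
\varphi(0)=1,\qquad0\le\varphi(x)\le12/(12+x^2).
\end{equation}

\emph{Step 1: the gradients are uniformly close.} We have
\[
\nabla\tilde Q(d)=\frac1p\sum_jO^\top\hat b_j\int tk_M(t)\,e^{t^2\hat\sigma_j^2/2}\sin\big[t\{\sqrt n\,\hat\mu_j-\hat b_j^\top O(w+d)\}\big]\,dt .
\]
Replace $O^\top\hat b_j$ by $b_j$, $\hat\sigma_j$ by $\sigma_j$, and the expression in braces by $\sqrt n\,\mu_j-b_j^\top d+\sigma_jZ_j$. By \eqref{expansion} and Proposition~\ref{prop:load}, the change is at most $e^{CM^2}(\delta+p^{-1}\sum_j|\Delta_j|)$, uniformly on $\mathcal D$. By \eqref{psi2} this is $O_\PP(\delta e^{CM^2})$. After the replacement, the $l$th coordinate of the difference from $\nabla Q(d)$ is the imaginary part of $\int tk_M(t)F_{l,t}(d)\,dt$, where
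\[
F_{l,t}(d)=\frac1p\sum_ja_je^{-\ii tb_j^\top d}\big(e^{\ii t\sigma_jZ_j}-e^{-t^2\sigma_j^2/2}\big),\qquad a_j=b_{jl}\,e^{t^2\sigma_j^2/2+\ii t\sqrt n\mu_j}.
\]
The $a_j$ are deterministic, and $|a_j|\le e^{CM^2}$ for $|t|\le M$. Expand
\[
e^{-\ii tb_j^\top d}=\sum_\nu(-\ii t)^{|\nu|}b_j^\nu d^\nu/\nu!
\]
over multi-indices $\nu\in\{0,1,\dots\}^K$, and apply Lemma~\ref{lem:cf} to the coefficient of each $d^\nu$. For $|t|\le M$ this gives
\[
\E\sup_{\|d\|\le2M}|F_{l,t}(d)|\le\sqrt\delta\,e^{CM^2}\sum_\nu\frac{(2C_0M^2)^{|\nu|}}{\nu!}=\sqrt\delta\,e^{(C+2KC_0)M^2}.
\]
Since $M\to\infty$, Markov's inequality shows that w.h.p.
\begin{equation}\label{grad}
\sup_{d\in\mathcal D}\|\nabla\tilde Q(d)-\nabla Q(d)\|\le\zeta:=\sqrt\delta\exp(M^{5/2}).
\end{equation}
No independence between the estimated loadings and the estimated means was used.

\emph{Step 2: locating the maximizer.} From $\tilde Q(\hat d)\ge\tilde Q(0)$ and \eqref{grad} we get $Q(0)-Q(\hat d)\le\zeta\|\hat d\|$. Put $x=c_0M\|\hat d\|$ and $\pi_{\mathcal W}=|\mathcal W|/p$. We bound the contributions to $Q(0)-Q(\hat d)$ from below, using \eqref{fejer}.

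By \eqref{majority}, the nulls contribute at least $(\pi_{\mathcal W}+c_0)x^2/(12+x^2)$. The indices in $\mathcal W$ contribute at least $-\pi_{\mathcal W}$. For every other signal, \eqref{basic} gives $|\sqrt n\,\mu_j-b_j^\top\hat d|\ge\log n-2C_0M\ge(\log n)/2$, so these contribute at least $-C\pi_1/\log^2n$ in total. Therefore
\[
(\pi_{\mathcal W}+c_0)\frac{x^2}{12+x^2}\le\pi_{\mathcal W}+r,\qquad r=\frac{C\pi_1}{\log^2n}+\zeta\|\hat d\|,
\]
which rearranges to $(c_0-r)x^2\le12(\pi_{\mathcal W}+r)$. As $\|\hat d\|\le2M$ and $M\zeta\to0$, we have $r\le c_0/2$. It follows that $M^2\|\hat d\|^2\le C(\pi_1+\zeta\|\hat d\|)$, and so $\|\hat d\|\le C\eta$. Finally,
\[
|\hat b_j^\top\hat w-b_j^\top w|\le M\|\hat b_j-Ob_j\|+\|b_j\|\,\|\hat d\|\le C(M\delta+\eta)\le C\eta
\]
for every $j$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.

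Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.

Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. \emph{J. Amer. Statist. Assoc.} 114. arXiv:1711.05386.

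Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Friguet, C., Kloareg, M. and Causeur, D. (2009). A factor model approach to multiple testing under dependence. \emph{J. Amer. Statist. Assoc.} 104.

Harada, K. (2026). Density power factor adjustment for adaptive false discovery rate control under factor dependence. arXiv:2612.16043.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102.

Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} 34.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

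Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. \emph{Proc. 62nd IEEE FOCS}.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. \emph{Proc. Natl. Acad. Sci. USA} 105.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Ann. Statist.} 42.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Minsker, S., Ndaoud, M. and Wang, L. (2024). Robust and tuning-free sparse linear regression via square-root Slope. \emph{SIAM J. Math. Data Sci.} 6.

Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. (Novosibirsk)} 3.

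Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64.

Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv preprint.

Wang, H. et al. (2024). Robust mutual fund selection with false discovery rate control. arXiv:2411.14016.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45.

Yang, X. and Du, L. (2023). Multiple testing under high-dimensional time-series factor models. arXiv:2303.07631, revised version.

Zhou, W.-X., Bose, K., Fan, J. and Liu, H. (2018). A new perspective on robust $M$-estimation: finite sample theory and applications to dependence-adjusted multiple testing. \emph{Ann. Statist.} 46.
\par}

\end{document}
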